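\documentclass{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{hypothesis}{Hypothesis}
\renewcommand{\thehypothesis}{H\arabic{hypothesis}}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\ent}{Ent}

\title{Small noise expansion for congested Mean-Field Games\\ with singular initial data}
\author{Claude}
\date{Autonomous unpublished manuscript}

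\begin{document}
\maketitle

\begin{abstract}
We consider variational mean-field games on the $d$-dimensional torus with quadratic Hamiltonian, a congestion cost of order $\rho^q$, $q>1$, and possibly non-convex nonlocal interactions with $C^2$ first variation. Cosenza and Nenna recently expanded the optimal cost to first order in the diffusivity $\nu$, for initial measures of finite entropy. We find the leading correction when the entropy is infinite. If the initial measure $\rho_0$ satisfies a Frostman bound with exponent larger than $d-2/(q-1)$ and has a local dimension $s(x)$ almost everywhere, the noise lowers the optimal cost by
\[
\left(\int\frac{d-s(x)}{2-(q-1)(d-s(x))}\,d\rho_0(x)+o(1)\right)\nu\log\frac1\nu .
\]
For $q<1+2/d$ we give an expansion which holds uniformly over all probability measures, with remainder $O(\nu\log\log(1/\nu))$. In this range it yields the optimal vanishing viscosity rate for the value function on the space of measures, with its exact constant.
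\end{abstract}
\noindent{\footnotesize\textbf{AMS-Subject Classification}}. 49N80, 35Q89, 35B25, 28A80.

\tableofcontents

\section{Introduction}

Mean-Field Games, which go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, model the strategic behavior of a continuum of small players. We consider them on the torus $\T^d=\R^d/\mathbb Z^d$, with a quadratic Hamiltonian and a running cost which penalizes congestion. The equilibrium conditions for the density $\rho$ and the value function $u$ of the players are
\begin{equation}\label{e:system}
\left\{\begin{aligned}
&-\partial_tu-\tfrac\nu2\Delta u+\tfrac12|\nabla u|^2=f(\rho)+f_2[\rho_t],\\
&\partial_t\rho-\tfrac\nu2\Delta\rho-\dive(\rho\nabla u)=0,\\
&\rho_{|t=0}=\rho_0,\qquad u_{|t=1}=g[\rho_1].
\end{aligned}\right.
\end{equation}
The local coupling $f(\rho)$ behaves like $\rho^\theta$, where $\theta=q-1>0$, the coupling $f_2$ is nonlocal, and $\nu\ge0$ is the diffusivity. When the couplings are the first variations of energies $F$ and $G$, \eqref{e:system} is the optimality system of the problem (see \cite{LL,BCS,CGPT})
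\begin{equation}\label{e:problem}
m_\nu(\rho_0)=\inf\mathcal J(\rho,b),\qquad
\mathcal J(\rho,b)=\frac12\int_0^1\!\!\int|b|^2\,d\rho_t\,dt+\int_0^1F(\rho_t)\,dt+G(\rho_1),
\end{equation}
where the infimum runs over the solutions of
\begin{equation}\label{e:fp}
\partial_t\rho-\tfrac\nu2\Delta\rho+\dive(\rho b)=0,\qquad\rho_{|t=0}=\rho_0 .
\end{equation}

Starting from the entropic formulation of \cite{BCDN}, Cosenza and Nenna \cite{CN} described the limit $\nu\to0$ on $\R^d$ by $\Gamma$-convergence. They also proved that
\begin{equation}\label{e:CN}
m_\nu=m_0+\frac\nu2\Big(\min_{\rho\in\mathcal U_0}\ent(\rho_1)-\ent(\rho_0)\Big)+o(\nu),
\end{equation}
where $\ent(\rho)=\int\rho\log\rho$ and $\mathcal U_0$ is the set of minimizers for $\nu=0$. This requires $\ent(\rho_0)<+\infty$, and that the minimum be attained by a curve with finite Fisher information. Formula \eqref{e:CN} therefore says nothing about a population which starts from a point, a curve or a fractal set, although $m_\nu$ and $m_0$ may well be finite. Such data arise naturally. The self-similar solutions of first order games issue from a Dirac mass \cite{CMP,Mu}, and the narrow wedge problem for the KPZ equation is one of the motivations for the study of vanishing viscosity in \cite{TZ}. Moreover, any estimate which is uniform on $\mathcal P(\T^d)$ has to account for them. In this paper we determine what replaces the term $\ent(\rho_0)$.

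Logarithmic corrections are known in neighboring problems without congestion. For a single Hamilton--Jacobi equation with quadratic Hamiltonian, the optimal vanishing viscosity rate is $\nu\log(1/\nu)$ \cite{CD,CG}. In entropic optimal transport, the coefficient of $\nu\log(1/\nu)$ is estimated by the entropy or quantization dimension of the marginals \cite{CPT,EN}. For Mean-Field Games, rates of convergence are proved in \cite{TZ,CiG}. The results of \cite{TZ} for local couplings are upper bounds, and they concern $C^1$ initial densities. We do not know of an earlier rate, or expansion, which covers a local coupling and a general singular initial measure.

Three obstacles have to be overcome. The first is that the solution leaves $\rho_0$ through an initial layer in which diffusion and congestion compete. The duration of this layer is a power of $\nu$ whose exponent changes from point to point, so no single regularization scale fits the whole population. The second is that the energy in the layer may be carried by a small proportion of exceptional players, whereas the correction we are after is an average over typical ones. The third is that the limit problem has vacuum regions, on whose boundaries we have no information.

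We work under the following assumptions, stated precisely in Section \ref{sec:hyp}.
\begin{itemize}
\item[(\ref{h:cost})] $F$ is the sum of a local energy with $\rho f'(\rho)$ comparable to $\rho^\theta$ and of a nonlocal term. $G$ is the sum of a nonlocal term and, possibly, of a convex local energy. The nonlocal terms have $C^2$ first variations and need not be convex.
\item[(\ref{h:init})] $\rho_0(B_r(x))\le Cr^{s_0}$ for some $s_0>d-2/\theta$. If $q<1+2/d$, every probability measure satisfies this with $s_0=0$.
\end{itemize}
The local dimension of $\rho_0$ at $x$ is $s(x)=\lim_{r\to0}\log\rho_0(B_r(x))/\log r$, when the limit exists. The main result is the following formula.

\begin{theorem}[Dimension formula]\label{th:dim}
Let $d\ge1$, $q>1$, and suppose \ref{h:cost} and \ref{h:init} hold. If the local dimension $s(x)$ exists for $\rho_0$-a.e.\ $x$, then
\begin{equation}\label{e:dim}
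\boxed{\ \lim_{\nu\to0}\frac{m_0(\rho_0)-m_\nu(\rho_0)}{\nu\log(1/\nu)}=\int_{\T^d}\frac{d-s(x)}{2-(q-1)(d-s(x))}\,d\rho_0(x).\ }
\end{equation}
\end{theorem}

The limit depends on the costs only through the exponent $q$. Since the integrand is nonlinear in $s$, it is not a function of the entropy dimension of $\rho_0$. The integrand blows up at $s=d-2/\theta$, which is the threshold in \ref{h:init}.

Without a local dimension the limit in \eqref{e:dim} may fail to exist, but there is still an explicit expansion. Let $M_\mu(x,r)=\mu(B_r(x))/|B_r|$ and define the \emph{truncated entropy}
\begin{equation}\label{e:entnu}
\ent_\nu(\mu)=\int_1^\infty\mu\big(\{x:\ M_\mu(x,\nu\lambda^{-\theta/2})>\lambda\}\big)\,\frac{d\lambda}\lambda .
\end{equation}
This is the layer-cake formula for $\int\mu\log_+\mu$, except that at level $\lambda$ the density is averaged over the length $\nu\lambda^{-\theta/2}$. In the physics literature this is called the healing length \cite{BGU}.

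\begin{theorem}[Uniform expansion and optimal rate]\label{th:unif}
Let $1<q<1+2/d$ and suppose \ref{h:cost} holds. There are $C,\nu_0>0$ such that, for every $\rho_0\in\mathcal P(\T^d)$ and every $0<\nu\le\nu_0$,
\begin{equation}\label{e:unif}
\Big|m_\nu(\rho_0)-m_0(\rho_0)+\frac\nu2\ent_\nu(\rho_0)\Big|\le C\nu\log\log\frac1\nu .
\end{equation}
Consequently
\begin{equation}\label{e:sup}
\sup_{\rho_0\in\mathcal P(\T^d)}|m_\nu(\rho_0)-m_0(\rho_0)|=\frac d{2-d(q-1)}\,\nu\log\frac1\nu+O\Big(\nu\log\log\frac1\nu\Big).
\end{equation}
\end{theorem}

In the convex case the bound on the values passes to the solutions.

\begin{corollary}[Convergence of the densities]\label{cor:dens}
Let $q>1$, suppose \ref{h:cost} and \ref{h:init} hold, and let the nonlocal terms be convex. Then the minimizers $\rho^\nu$ and $\bar\rho$ of \eqref{e:problem} for the diffusivities $\nu$ and $0$ satisfy, for small $\nu$,
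\[
\int_0^1\!\!\int_{\T^d}\big|(\rho^\nu)^{q/2}-\bar\rho^{\,q/2}\big|^2dx\,dt\le C\nu\log\frac1\nu .
\]
\end{corollary}

In \cite{TZ} the same quantity is bounded by a power of $\nu$ with exponent at most $1/2$. That result allows more general Hamiltonians, but requires $\rho_0\in C^1$ and a terminal condition independent of the density.

The coefficient in \eqref{e:dim} can be guessed as follows. Near a point of dimension $s$, a population which has spread over a distance $R$ has density $R^{s-d}$. Congestion moves the players at speed $\rho^{\theta/2}$, which gives $R=t^{2/(2+\theta(d-s))}$, while the noise gives $R=\sqrt{\nu t}$. The noise is the faster mechanism until the density has dropped to $\nu^{-2(d-s)/(2-\theta(d-s))}$. Afterwards it is a small perturbation, and one expects \eqref{e:CN} to apply with this density in the place of $\rho_0$.

To make this rigorous we differentiate in $\nu$, as in the adjoint method of Evans \cite{Ev} (see also \cite{CD,CG}). After a regularization one has
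\[
\frac{dm_\nu}{d\nu}=-\frac12\int_0^1\!\!\int\rho\,\dive b\,dx\,dt ,
\]
so we must measure the total expansion of volume along the optimal trajectories. The two regimes are distinguished by the sign of $Z=\log(t\rho^\theta/\nu)$. The first ingredient is a scale invariant bound on second derivatives, which can be localized in $Z$ (Proposition \ref{p:weighted}). It is a weighted form of the convexity of the entropy along Schr\"odinger bridges \cite{Leo,Con} and along first order games \cite{GS}, and we derive it with Nelson's forward and backward derivatives \cite{Nel}.

The central step is Proposition \ref{p:traj}. It determines, up to powers of $\log(1/\nu)$, the density seen by a typical player in terms of the averages of $\rho_0$ around the starting point. Newton's law bounds the displacement by the pressure. Conversely, a Sobolev inequality bounds the pressure by the displacement, with a gain which closes the loop. A martingale argument then shows that the diffusive regime produces no expansion on average (Proposition \ref{p:diff}), and an entropy identity computes the expansion in the congested regime.

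Section \ref{sec:pre} contains the hypotheses and the reduction to smooth solutions. Sections \ref{sec:eul} and \ref{sec:lag} are devoted to the Eulerian and to the Lagrangian estimates. In Section \ref{sec:exp} we prove the three results above and give some examples.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
Functions and measures on $\T^d$ are identified with their periodic extensions to $\R^d$, and $B_r(x)$ is the Euclidean ball. We write $\tau_\sigma$ for the Gaussian density with covariance $\sigma I_d$, and $W_1$ for the Kantorovich distance. Throughout,
\[
\theta=q-1,\qquad L=\log(1/\nu).
\]
The letter $C$ denotes a constant which may change from line to line, also when it is an exponent. Such constants, those implicit in $O(\cdot)$, and the meaning of ``$\nu$ small'' depend only on $d$, $q$ and on the quantities $C_0,s_0,U_G$ introduced below.

\subsection{Averages of measures}
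For $\mu\in\mathcal P(\T^d)$ we abbreviate $M=M_\mu$ and set $M^*(x,r)=\sup_{r'\ge r}M(x,r')$ and $M^*(x,0)=\sup_{r>0}M(x,r)$. By periodicity $M^*\ge1$ and $M^*(x,1)\le C$. As functions of $r$, $M^*$ is nonincreasing and $r^dM^*$ is nondecreasing, so $M^*$ is continuous for $r>0$. The Hardy--Littlewood inequality reads
\begin{equation}\label{e:HL}
|\{x\in\T^d:\ M^*(x,0)\ge\lambda\}|\le C/\lambda .
\end{equation}

\begin{lemma}\label{l:cover}
For $0<r\le1/4$ and $\kappa,\lambda>0$ we have $\mu(\{M(\cdot,r)\le\kappa,\ M^*(\cdot,r)\ge\lambda\})\le C\kappa/\lambda$. In particular $\mu(\{M(\cdot,r)\le\kappa\})\le C\kappa$.
\end{lemma}
\begin{proof}
Take a maximal $r$-separated family $(x_i)$ in the set. The balls $B_r(x_i)$ cover it, and each has mass at most $\kappa|B_r|$. The balls $B_{r/2}(x_i)$ are disjoint and contained in $\{M^*(\cdot,0)\ge2^{-d}\lambda\}$. By \eqref{e:HL} there are at most $C/(\lambda|B_r|)$ of them.
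\end{proof}

By the Borel--Cantelli lemma it follows that the local dimension, where it exists, is at most $d$ almost everywhere. We also set $\phi_\mu(x,r)=r\,M_\mu(x,r)^{\theta/2}$. The change of variable $r=\nu\lambda^{-\theta/2}$ turns \eqref{e:entnu} into
\begin{equation}\label{e:entr}
\ent_\nu(\mu)=\frac2\theta\int_0^\nu\mu(\{\phi_\mu(\cdot,r)>\nu\})\,\frac{dr}r .
\end{equation}

\subsection{Hypotheses and Functionals}\label{sec:hyp}

\begin{hypothesis}[Costs]\label{h:cost}
The energies have the form
\[
F(\rho)=\int_{\T^d}U(\rho)\,dx+F_2(\rho),\qquad G(\rho)=\int_{\T^d}U_G(\rho)\,dx+G_2(\rho).
\]
Here $U(\rho)=\int_0^\rho f$, where $f\in C([0,\infty))\cap C^\infty((0,\infty))$, $f(0)=0$ and
\[
C_0^{-1}\rho^\theta\le\rho f'(\rho)\le C_0\rho^\theta\qquad\text{for }\rho>0.
\]
Either $U_G$ is nonnegative, convex, superlinear and of class $C^1$, or the corresponding term is absent. Local terms equal $+\infty$ on measures which are not absolutely continuous. There is a continuous map $f_2:\mathcal P(\T^d)\to C^2(\T^d)$ such that
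\[
F_2(\rho')-F_2(\rho)=\int_0^1\!\!\int f_2[(1-\sigma)\rho+\sigma\rho']\,d(\rho'-\rho)\,d\sigma,\qquad|F_2(\rho)|+\|f_2[\rho]\|_{C^2}\le C_0,
\]
and the same holds for $G_2$ with a map $g_2$.
\end{hypothesis}

\begin{hypothesis}[Initial condition]\label{h:init}
$\rho_0\in\mathcal P(\T^d)$, and there is $s_0\in[0,d]$ with $s_0>d-2/\theta$ such that $\rho_0(B_r(x))\le C_0r^{s_0}$ for all $x$ and all $r\le1$.
\end{hypothesis}

We let $\delta=1-\theta(d-s_0)/2\in(0,1]$. Hypothesis \ref{h:init} is preserved by convolution with $\tau_\sigma$, and any $\mu$ satisfying it obeys
\begin{equation}\label{e:frost}
\phi_\mu(x,r)\le Cr^\delta\quad(r\le1),\qquad\int U(\mu*\tau_\sigma)\,dx\le C\|\mu*\tau_\sigma\|_\infty^\theta\le C\sigma^{\delta-1}\quad(\sigma\le2).
\end{equation}
In \eqref{e:problem}, $\rho$ is a narrowly continuous curve of probability measures and \eqref{e:fp} holds in the sense of distributions.

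For $n\in\mathbb N$ we define the \emph{regularized problem}, with value $m^n_\nu$, by replacing $\rho_0,f,F_2,G$ with
\[
\rho_0^n=\rho_0*\tau_{1/n},\qquad f_n=n\log(1+f/n),\qquad F_2(\,\cdot*\tau_{1/n}),\qquad G(\,\cdot*\tau_{1/n}).
\]
The primitives $U_n(\rho)=\int_0^\rho f_n$ are strictly convex and superlinear, and they increase to $U$. Define $c(\rho)>0$ by
\[
c(\rho)^{-2}=\rho^{-\theta}+1/n .
\]
Then $c(\rho)\le\rho^{\theta/2}$, $0<\rho c'(\rho)/c(\rho)\le\theta/2$, and
\begin{equation}\label{e:fn}
C^{-1}c(\rho)^2\le\rho f_n'(\rho)\le Cc(\rho)^2,\qquad\rho\log(1+\kappa\rho^\theta)\le C\kappa\,U_n(\rho)\quad\text{for }\kappa\ge1/n .
\end{equation}
For the last inequality, note that $\kappa^{-1}\log(1+\kappa\rho^\theta)$ decreases with $\kappa$ and that $U_n(\rho)\ge\frac\rho2f_n(\frac\rho2)$.

\begin{lemma}\label{l:stab}
For $\nu\in[0,1]$ the original and the regularized problems have minimizers, and $m_\nu^n\le C$. Moreover $m^n_\nu\to m_\nu$ as $n\to\infty$, and $m_\nu\to m_0$ as $\nu\to0$.
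\end{lemma}
\begin{proof}
Let $\mu$ be $\rho_0$ or $\rho_0^n$. The curve $\mu*\tau_{\nu t+t^{1+\delta}}$ is the law of $X_0+\sqrt\nu B_t+t^{(1+\delta)/2}\xi$, where $B$ is a Brownian motion, $\xi$ is a standard Gaussian, and $X_0,B,\xi$ are independent. It therefore solves \eqref{e:fp} with kinetic energy at most $C\int_0^1t^{\delta-1}dt$. Its terminal density is bounded, and by \eqref{e:frost} its congestion cost is at most $C\int_0^1t^{\delta^2-1}dt$. This bounds the values.

Curves of bounded energy satisfy $W_1(\rho_t,\rho_\sigma)\le C|t-\sigma|^{1/2}$, which gives compactness. The kinetic energy is convex and lower semicontinuous in $(\rho,\rho b)$, and the local terms are convex and lower semicontinuous \cite[Sections 5.3 and 7.1]{San}. The nonlocal terms are Lipschitz for $W_1$, and \eqref{e:fp} passes to the limit. We obtain existence and the two $\liminf$ inequalities. For the limit in $n$, we use $U_n\ge U_k$ for $n\ge k$ and then let $k\to\infty$.

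For the $\limsup$ inequalities we convolve the density and the momentum of a minimizer of the limit problem with $\tau_{1/n}$, respectively with $\tau_{\nu t}$ as in \cite{BM,CN}. By Jensen's inequality the kinetic and local terms do not increase.
\end{proof}

\begin{lemma}\label{l:smooth}
Let $\nu>0$ and let $(\rho,b)$ minimize the regularized problem. Let $V_t$ and $g$ be the first variations of $F_2(\cdot*\tau_{1/n})$ at $\rho_t$ and of $G(\cdot*\tau_{1/n})$ at $\rho_1$. Then $\rho>0$ and $b=-\nabla u$, where $\rho,u\in C^1([0,1];C^k(\T^d))$ for all $k$ and
\begin{equation}\label{e:HJ}
-\partial_tu-\tfrac\nu2\Delta u+\tfrac12|\nabla u|^2=f_n(\rho)+V,\qquad u_{|t=1}=g .
\end{equation}
Moreover $\|V_t\|_{C^2}\le C$ and $\int\rho_1\Delta g\le C$.
\end{lemma}
\begin{proof}
We have $V\in C([0,1];C^k)$ and $g\in C^k$ for all $k$, and the bound on $V$ is clear. The quantity $\frac12\int\rho_1\Delta g$ is the derivative of $\sigma\mapsto G(\rho_1*\tau_\sigma)$ at $1/n$. The local part of this derivative is nonpositive by Jensen's inequality, and the nonlocal part is bounded.

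Variations along segments in the variables $(\rho,\rho b)$ show that $(\rho,b)$ also minimizes the convex problem in which $F_2$ and $G$ are replaced by the linear costs $V$ and $g$. This problem has a unique minimizer. Testing \eqref{e:fp} with $u$ shows that any classical solution of \eqref{e:HJ} and \eqref{e:fp}, with $b=-\nabla u$, minimizes it. So it is enough to construct one such solution, which we do by the Hopf--Cole transform as in \cite{CLLP}.

Let $\hat\rho\in C([0,1]\times\T^d)$ be a family of probability densities and $P=f_n(\hat\rho)+V$. Solve
\[
-\nu\partial_t\eta=\tfrac{\nu^2}2\Delta\eta-P\eta,\quad\eta_1=e^{-g/\nu},\qquad\quad\nu\partial_t\eta^*=\tfrac{\nu^2}2\Delta\eta^*-P\eta^*,\quad\eta^*_0=\rho_0^n/\eta_0 .
\]
Since $f_n\ge0$ grows logarithmically, $P$ is bounded from below and bounded in $L^\infty_tL^r_x$ for every finite $r$, independently of $\hat\rho$. By the Feynman--Kac formula and Jensen's inequality, $\eta$ and $\eta^*$ are bounded from above and away from zero. They are then bounded in a H\"older space, again independently of $\hat\rho$. Also $\int\eta_t\eta_t^*=1$. Schauder's theorem gives a fixed point of $\hat\rho\mapsto\eta\eta^*$.

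At the fixed point, if $P\in C([0,1];C^k)$, Duhamel's formula shows that $\eta$, then $\eta^*$, and hence $P$ belong to $C([0,1];C^{k+1})$. Thus $\rho=\eta\eta^*$ and $u=-\nu\log\eta$ form the required solution.
\end{proof}

\section{Eulerian estimates}\label{sec:eul}

In this section and the next, $\nu\in(0,1]$ and $(\rho,b)$ is a minimizer of the regularized problem. We write $\mu=\rho_0^n$, $p=f_n(\rho)$, $l=\log\rho$ and
\[
\mathcal K(t)=\int\rho|b|^2dx,\qquad\Phi(t)=\int U_n(\rho)\,dx,\qquad a(t)=\int\rho\,\dive b\,dx .
\]
By Lemma \ref{l:stab}, $\int_0^1(\mathcal K+\Phi)\,dt\le C$.

\subsection{The derivative of the value}
Introduce the forward and backward drifts and derivatives
\[
b^+=b,\qquad b^-=b-\nu\nabla l,\qquad\mathcal D^\pm=\partial_t+b^\pm\cdot\nabla\pm\tfrac\nu2\Delta .
\]
Equation \eqref{e:fp} and an integration by parts give, for smooth $\varphi,\psi$,
\begin{equation}\label{e:nelson}
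\frac d{dt}\int\rho\,\varphi\psi=\int\rho\,(\psi\,\mathcal D^\pm\varphi+\varphi\,\mathcal D^\mp\psi),\qquad\mathcal D^\pm l=-\dive b^\mp\pm\tfrac\nu2|\nabla l|^2 .
\end{equation}
We have $b^-=\nabla u^-$, where $u^-=-u-\nu l$ solves $\partial_tu^--\frac\nu2\Delta u^-+\frac12|\nabla u^-|^2=p+V$. Differentiating this equation and \eqref{e:HJ}, we get
\begin{equation}\label{e:newton}
\mathcal D^\pm b^\pm=\nabla(p+V),\qquad\mathcal D^\pm\dive b^\pm=-|Db^\pm|^2+\Delta(p+V).
\end{equation}

\begin{lemma}\label{l:deriv}
We have $-C\le a(t)\le C/t$. The function $\nu\mapsto m_\nu^n$ is locally Lipschitz on $(0,1]$, and at each point of differentiability in $(0,1)$
\begin{equation}\label{e:deriv}
\frac{dm^n_\nu}{d\nu}=-\frac12\int_0^1a(t)\,dt .
\end{equation}
\end{lemma}
\begin{proof}
Since $\int\rho\Delta p\le0$, \eqref{e:nelson} and \eqref{e:newton} give $a'\le-a^2/d+C$. Hence $a\le d/t+C$. As $a(1)=-\int\rho_1\Delta g\ge-C$, we also get $a\ge-C$.

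Let $I=\int_0^1\!\int\rho|\nabla l|^2$. By \eqref{e:nelson}, $\ent(\rho_1)+\frac\nu2I=\ent(\mu)-\int_0^1a$. So, for fixed $n$, both $I$ and $\int_0^1a$ are locally bounded in $\nu$. The pair $(\rho,b+\frac{\nu'-\nu}2\nabla l)$ is admissible for the diffusivity $\nu'$, whence
\[
m^n_{\nu'}\le m_\nu^n-\frac{\nu'-\nu}2\int_0^1a\,dt+\frac{(\nu'-\nu)^2}8\,I .
\]
The remaining assertions follow.
\end{proof}

Next we discard very short times and times of order one. Fix $N=(2+d\theta)(1+2/\delta)$.

\begin{lemma}\label{l:times}
For small $\nu$ there are $t_0\in[\nu^N,2\nu^N]$ and $t_1\in[\frac14,\frac12]$ such that
\[
t_0\Phi(t_0)+\int_0^{t_0}\mathcal K\,dt\le C\nu,\qquad\Phi(t_1)+\mathcal K(t_1)\le C,\qquad\int_0^{t_0}|a|\,dt+\int_{t_1}^1|a|\,dt\le C .
\]
\end{lemma}
\begin{proof}
The existence of $t_1$ follows from the energy bound, and the bound on $\int_{t_1}^1|a|$ from Lemma \ref{l:deriv}. Let $h=\nu^{2/\delta}$ and consider the competitor
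\[
\tilde\rho_t=\mu*\tau_{\nu t}\quad(t\le h),\qquad\tilde\rho_t=\rho_\sigma*\tau_{\nu h(1-\sigma)},\quad\sigma=\frac{t-h}{1-h}\quad(t\ge h).
\]
It solves \eqref{e:fp} with momentum $0$ for $t<h$ and $(1-h)^{-1}(\rho b)_\sigma*\tau_{\nu h(1-\sigma)}$ for $t>h$. Its kinetic energy exceeds that of $(\rho,b)$ by at most $Ch$. Moreover $\tilde\rho_1=\rho_1$ and $W_1(\tilde\rho_t,\rho_t)\le C\sqrt h$.

Let $T=2\nu^N$. We bound $\int U_n(\tilde\rho_t)$ by \eqref{e:frost} for $t\le h$, by $C(\nu h)^{-d\theta/2}$ for $0\le\sigma\le T$, and by $\Phi(\sigma)$ for $\sigma>T$. Minimality gives
\[
\int_0^T\Phi\,dt\le C\big(\nu^{-1}h^\delta+\sqrt h+T(\nu h)^{-d\theta/2}\big)\le C\nu .
\]
This provides $t_0$ with $t_0\Phi(t_0)\le C\nu$.

Finally let $H=\int\rho\,b^+\!\cdot b^--2\Phi=\mathcal K+\nu a-2\Phi$. By \eqref{e:nelson} and \eqref{e:newton},
\[
H'=\int\rho\,(b^++b^-)\cdot\nabla V=\int\rho\,(2b\cdot\nabla V+\nu\Delta V),
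\]
so $\int_0^1|H'|\le C$. As $H(t_1)\le C$, we get $\mathcal K+\nu a\le2\Phi+C$ at all times. Integrating on $(0,t_0)$ and using $a\ge-C$, we obtain the other two bounds.
\end{proof}

\subsection{A weighted second order estimate}
From now on $\nu$ is small and $n\ge\nu^{-3N}$. Set
\[
Z=\log\frac{t\rho^\theta}\nu,\qquad\Gamma=t\,\Big(|Db^+|^2+|Db^-|^2+\nu^2|\nabla l|^4+c(\rho)^2|\nabla l|^2\Big)^{1/2},\qquad\av\varphi=\int_{t_0}^{t_1}\!\!\int\varphi\,\rho\,dx\,\frac{dt}t .
\]
We shall often use that
\begin{equation}\label{e:gamma}
\av1\le CL,\qquad\nu t|\nabla l|^2\le\Gamma,\qquad t\,c(\rho)|\nabla l|\le\Gamma,\qquad t|\nabla p|\le Cc(\rho)\Gamma .
\end{equation}

\begin{proposition}\label{p:weighted}
There is a constant $\eps_0\in(0,1]$ such that, for every smooth $W:\R\to(0,1]$ with $|W'|+|W''|\le\eps_0W$,
\[
\av{W(Z)\Gamma^2}\le C\big(1+\av{W(Z)}\big).
\]
In particular $\av{\Gamma^2}\le CL$.
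\end{proposition}
\begin{proof}
Let $w=W(Z)$. Take a smooth $\zeta(t)\in[0,1]$, equal to $1$ on $[t_0,t_1]$ and supported in $(t_0/2,2t_1)$, with $|t\zeta'|\le C$. We have
\[
\mathcal D^\mp w=W'(Z)\Big(\frac1t+\theta\,\mathcal D^\mp l\Big)\mp\frac\nu2\theta^2W''(Z)|\nabla l|^2 .
\]
By \eqref{e:nelson} and \eqref{e:gamma}, $|\mathcal D^\mp(t\zeta^2w)|\le Cw(\zeta+\eps_0\zeta^2\Gamma)$. If $\theta\eps_0\le1/2$, then
\[
\nabla(\rho w)=\rho\,\tilde w\,\nabla l,\qquad\tilde w=w+\theta W'(Z)\ge w/2 ,
\]
so that $\int\rho w\Delta p\le-C^{-1}\int\rho w\,c(\rho)^2|\nabla l|^2$ by \eqref{e:fn}. We apply \eqref{e:nelson} with $\varphi=\dive b^\pm$ and $\psi=t\zeta^2w$, use \eqref{e:newton}, and integrate in time. Adding the two signs, we find
\begin{equation}\label{e:w1}
\iint\zeta^2w\,t^2\big(|Db^+|^2+|Db^-|^2+c(\rho)^2|\nabla l|^2\big)\rho\,dx\frac{dt}t\le C\iint w\,\big(\zeta^2+\zeta\Gamma+\eps_0\zeta^2\Gamma^2\big)\rho\,dx\frac{dt}t .
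\end{equation}
Next, $\int\dive(\rho w|\nabla l|^2\nabla l)=0$ gives $\int\rho w|\nabla l|^4\le C\int\rho w|\nabla l|^2|D^2l|$. By the Cauchy--Schwarz inequality,
\[
\nu^2\int\rho w|\nabla l|^4\le C\int\rho w\,|Db^+-Db^-|^2 .
\]
Thus the left-hand side of \eqref{e:w1} controls the integral of $\zeta^2w\Gamma^2$. For small $\eps_0$ the terms containing $\Gamma$ on the right are absorbed by Young's inequality. What remains is at most $C\int_{t_0/2}^{2t_1}\int w\rho\,dx\frac{dt}t\le C(1+\av w)$.
\end{proof}

\section{Lagrangian estimates}\label{sec:lag}

Let $X$ solve $dX_t=b(t,X_t)\,dt+\sqrt\nu\,dB_t$ in $\R^d$, with $X_0$ distributed according to $\mu$ on $[0,1)^d$. The projection of $X_t$ on $\T^d$ has law $\rho_t$. We write $\beta_t,\varrho_t,\Gamma_t,Z_t$ for the values of $b,\rho,\Gamma,Z$ at $(t,X_t)$. For a process $Y$ we set $\av Y=\E\int_{t_0}^{t_1}Y_t\,dt/t$, which agrees with the previous notation. For a set $S$ of pairs $(t,\omega)$, $\av S$ stands for $\av{\one_S}$. By \eqref{e:newton} and It\^o's formula,
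\begin{equation}\label{e:ito}
d\beta_t=\nabla(p+V)\,dt+\sqrt\nu\,Db\,dB_t .
\end{equation}

We compare the trajectory with a prediction which depends only on $X_0$. Let $R_t>0$ and $\lambda_t$ be defined by
\begin{equation}\label{e:R}
R_t=\max\big\{\sqrt{\nu t},\ t\lambda_t^{\theta/2}\big\},\qquad\lambda_t=M^*(X_0,R_t).
\end{equation}
There is exactly one solution, since $M^*$ is continuous and nonincreasing in $r$. The monotonicity properties of $M^*$ show that
\begin{equation}\label{e:mono}
R_t\text{ and }t^d\lambda_t\text{ are nondecreasing},\qquad R_t/t\text{ and }\lambda_t\text{ are nonincreasing}.
\end{equation}
Also $t\le R_t\le C$ and $1\le\lambda_t^\theta\le Ct^{-2}$. Hence, for $t\in[t_0,t_1]$, each of $R_t$ and $\lambda_t$ ranges over at most $CL$ dyadic intervals, and $(2\lambda_t)^\theta\le n$.

\subsection{The density along typical trajectories}

\begin{proposition}\label{p:traj}
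There is an event $\mathcal G$ with $\PP(\mathcal G^c)\le CL^{-20}$ on which, for all $t\in[t_0,t_1]$,
\begin{gather}
|X_t-X_0|+t|\beta_t|\le L^CR_t,\label{e:T1}\\
L^{-C}\lambda_t\le\varrho_t\le L^C\lambda_t,\label{e:T2}\\
\int_t^{t_1}|\nabla(p+V)|(\sigma,X_\sigma)\,d\sigma\le L^C\lambda_t^{\theta/2}.\label{e:T3}
\end{gather}
\end{proposition}

The proof rests on two lemmas. They control the density seen by a player who has not moved far.

\begin{lemma}\label{l:sob}
Let $t\in(0,1]$, $r,\kappa>0$ and $\lambda\ge1$. The event
\[
E=\{|X_t-X_0|\le r,\ M^*(X_0,r)\le\lambda,\ \varrho_t>\kappa\}
\]
satisfies
\[
\PP(E)\le C\Big(\frac\lambda\kappa\Big)^{1/d}\Big(1+r\int_{\{\rho_t>\kappa/2\}}|\nabla l|\,\rho_t\,dx\Big).
\]
\end{lemma}
\begin{proof}
Tile $\T^d$ by cubes $Q$ of side $\ell=1/\lceil1/r\rceil\le r$. Let $\pi\le\rho_t$ be the density of the law of $X_t$ restricted to $E$. We claim that $\int_Q\pi\le C\lambda\ell^d$. This is trivial if $r\ge1$. If $r<1$, all the trajectories in $E$ which reach $Q$ start, modulo $\mathbb Z^d$, in a ball of radius $Cr$ around the starting point of any one of them. Such a ball has mass at most $C\lambda r^d$, and $r\le2\ell$.

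Let $\varphi=(\rho_t-\kappa/2)_+$. Where $\pi>0$ we have $\kappa<\rho_t\le2\varphi$. In particular $\int_Q(\pi/\rho_t)^d\le\int_Q\pi/\rho_t\le C\lambda\ell^d/\kappa$. The H\"older and Sobolev inequalities, with $d'=d/(d-1)\in(1,\infty]$, yield
\[
\int_Q\pi\le2\,\|\pi/\rho_t\|_{L^d(Q)}\|\varphi\|_{L^{d'}(Q)}\le C\Big(\frac\lambda\kappa\Big)^{1/d}\int_Q\big(\varphi+\ell|\nabla\varphi|\big).
\]
We conclude by summing over $Q$.
\end{proof}

\begin{lemma}\label{l:occ}
For $J\ge1$ and $K\ge4$,
\begin{align}
\av{|X_t-X_0|\le JR_t,\ t\,c(\varrho_t)>KR_t}&\le CL^2K^{-2/(d\theta)}(1+J/K),\label{e:O1}\\
\av{|X_t-X_0|\le JR_t,\ \varrho_t>K\lambda_t}&\le CL^3JK^{-1/d},\label{e:O2}\\
\av{|X_t-X_0|\le JR_t,\ \varrho_t<\lambda_t/K}&\le CL^2J^dK^{-1}.\label{e:O3}
\end{align}
\end{lemma}
\begin{proof}
We fix $t$ and split each event according to the dyadic numbers $r,\lambda$ for which $r/2<R_t\le r$ and $\lambda/2<\lambda_t\le\lambda$. At the end we sum over the pieces and integrate in $dt/t$, using $\av{1+\Gamma}\le CL$.

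For \eqref{e:O1} we split in $r$ only. On the corresponding piece, $M^*(X_0,Jr)\le\lambda_t\le(r/t)^{2/\theta}$. If the piece is not empty, there is $\kappa$ with $c(\kappa)=Kr/(2t)$. Then $\varrho_t>\kappa\ge(Kr/2t)^{2/\theta}$ on the piece. On $\{\rho_t>\kappa/2\}$ we have $r|\nabla l|\le C\Gamma/K$ by \eqref{e:gamma}. Lemma \ref{l:sob}, with radius $Jr$, bounds the probability by $CK^{-2/(d\theta)}(1+\frac JK\E\Gamma_t)$.

For \eqref{e:O2} we split in $r$ and $\lambda$, and take $\kappa=K\lambda/2$. If the piece is not empty, then $r\le2\max\{\sqrt{\nu t},t\lambda^{\theta/2}\}$ and $\lambda^\theta\le n$. On $\{\rho_t>\kappa/2\}$ we have $c(\rho)\ge c(\lambda)\ge\lambda^{\theta/2}/2$, hence $r|\nabla l|\le C(1+\Gamma)$ by \eqref{e:gamma}. Lemma \ref{l:sob} bounds the probability by $CJK^{-1/d}(1+\E\Gamma_t)$.

For \eqref{e:O3} we split in $\lambda$ only. If $|X_t-X_0|\le JR_t$, then $B_{r'}(X_0)\subset B_{2Jr'}(X_t)$ for every $r'\ge R_t$, so $M^*(X_t,0)\ge(2J)^{-d}\lambda/2$. By \eqref{e:HL}, $X_t$ lies in a fixed set of volume at most $CJ^d/\lambda$ on which $\rho_t<\lambda/K$. The probability is therefore at most $CJ^d/K$.
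\end{proof}

\begin{proof}[Proof of Proposition \ref{p:traj}]
\emph{Step 1: a preliminary event.} Divide $[t_0,t_1]$ into intervals $I_j$ with the same logarithmic length $h\in[\frac12L^{-21},L^{-21}]$. Let $\mathcal G_0$ be the event on which:
\begin{itemize}
\item[(i)] $\int_{t_0}^{t_1}\Gamma_t\frac{dt}t\le L^{12}$, $|\beta_{t_1}|\le L^{12}$ and $|X_{t_0}-X_0|\le L^{12}\sqrt{\nu t_0}$;
\item[(ii)] $|B_t-B_{t_0}|\le L^{12}\sqrt t$ and $|\int_t^{t_1}Db\,dB|\le L^{12}/\sqrt t$ for all $t\in[t_0,t_1]$;
\item[(iii)] the oscillation of $\log\varrho_t$ on each $I_j$ is at most $1$.
\end{itemize}
We claim that $\PP(\mathcal G_0^c)\le CL^{-20}$. For (i) we use Chebyshev's inequality. The three second moments are at most $CL^2$, $C$ and $C\nu t_0$, by Proposition \ref{p:weighted} and Lemma \ref{l:times}. For (ii) we apply Doob's inequality on each of the $O(L)$ dyadic intervals $[T,2T]$, noting that
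\begin{equation}\label{e:QV}
T\,\E\int_T^{t_1}|Db|^2(t,X_t)\,dt\le\av{\Gamma^2}\le CL\qquad\text{for }T\in[t_0,t_1].
\end{equation}
For (iii), by \eqref{e:nelson} and \eqref{e:gamma}, both the drift and the quadratic variation of $\log\varrho_t$ are dominated by $C\Gamma_t\,dt/t$. We use the second moment of the drift part and, through the Burkholder--Davis--Gundy inequality, the fourth moment of the martingale part. The probability that (iii) fails is then at most
\[
C\sum_j\E\Big(\int_{I_j}\Gamma_t\frac{dt}t\Big)^2\le Ch\av{\Gamma^2}\le CL^{-20}.
\]

\emph{Step 2: the pressure controls the displacement.} Let $K^*=\max_{[t_0,t_1]}t\,c(\varrho_t)/R_t$, which is finite. Suppose that $\mathcal G_0$ occurs and that $K^*\le K$ for some $K\ge1$. By \eqref{e:gamma}, \eqref{e:mono} and (i), $\int_t^{t_1}|\nabla p|\,d\sigma\le CKL^{12}R_t/t$. We integrate \eqref{e:ito} on $[t,t_1]$ and recall that $R_t/t\ge\max\{1,\sqrt{\nu/t}\}$. This gives the first of the inequalities
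\begin{equation}\label{e:disp}
t|\beta_t|\le CKL^{12}R_t,\qquad|X_t-X_0|\le CKL^{13}R_t\qquad\text{for }t\in[t_0,t_1].
\end{equation}
The second follows by integrating the equation for $X$ from $t_0$, because $R_t$ is nondecreasing.

\emph{Step 3: the displacement controls the pressure.} Let $K$ be large and consider the event $\mathcal G_0\cap\{K<K^*\le2K\}$. On it, \eqref{e:disp} holds with $2K$ in place of $K$. By (iii) and \eqref{e:mono}, we also have $t\,c(\varrho_t)>KR_t/C$ on a whole interval $I_j$. Therefore \eqref{e:O1}, with $J=CKL^{13}$, gives
\[
h\,\PP\big(\mathcal G_0\cap\{K<K^*\le2K\}\big)\le CL^{15}K^{-2/(d\theta)} .
\]
Summing over $K=2^iL^{30d\theta}$, $i\ge0$, we find that $K^*\le L^{30d\theta}$ outside an event of probability $CL^{-20}$. By \eqref{e:disp}, this proves \eqref{e:T1}.

\emph{Step 4: conclusion.} Suppose that $\mathcal G_0$ occurs and \eqref{e:T1} holds. If $\varrho_t>K\lambda_t$ at some time, then $\varrho_t>K\lambda_t/C$ on a whole interval $I_j$, again by (iii) and \eqref{e:mono}. By \eqref{e:O2} this has probability at most $L^CK^{-1/d}$. In the same way, \eqref{e:O3} shows that $\varrho_t<\lambda_t/K$ at some time with probability at most $L^CK^{-1}$. Taking for $K$ a large power of $L$, we obtain \eqref{e:T2}. Finally, \eqref{e:T3} follows from \eqref{e:T2}, \eqref{e:gamma} and (i), since $\lambda_t\ge1$ is nonincreasing.
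\end{proof}

\subsection{The diffusive regime}
The prediction for $Z_t$ is
\[
z_t=\log(t\lambda_t^\theta/\nu).
\]
When $z_t$ is very negative, the scaling still allows $t\dive b$ to be of order one. This would contribute an amount of order $L$ to \eqref{e:deriv}. We now rule this out.

\begin{proposition}\label{p:diff}
There is a constant $A_1$ with the following property. For $T=2^it_0\le t_1$ let $\mathcal H_T=\{z_T\le-A_1\log L\}$, and put $\chi_t=\one_{\mathcal H_T}$ for $t\in[T,2T)$. Then $|\av{\chi\,t\dive b}|\le C$.
\end{proposition}
\begin{proof}
Fix $T$ with $\mathcal H_T\ne\emptyset$ and let $T'=L^{A_1}T$. Since $\lambda_T\ge1$, we have $T'\le\nu<t_1$. Set
\[
\xi=\sqrt{T/\nu}\;\beta_T,\qquad Y=\sqrt T\int_T^{T'}Db\,dB .
\]
By \eqref{e:QV}, $\E|Y|^2\le CL$. On $\mathcal H_T$ we have $z_{T'}\le0$ by \eqref{e:mono}, so $R_{T'}=\sqrt{\nu T'}$. Integrating \eqref{e:ito} on $[T,T']$ and using \eqref{e:T1} and \eqref{e:T3}, we get on $\mathcal H_T\cap\mathcal G$
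\[
|\xi+Y|\le L^C\big(\sqrt{T/T'}+e^{z_T/2}\big)\le2L^{C-A_1/2}\le L^{-1},
\]
provided $A_1$ is large enough.

Let $\hat\xi=\xi\one_{\{|\xi|\le L^4\}}$ and $S=\mathcal H_T\cap\mathcal G\cap\{|\xi|>L^4\}$. On $S$ we have $|Y|\ge L^4-1$, so $\PP(S)\le CL^{-7}$. By H\"older's inequality on the probability space,
\[
\|\one_{\mathcal H_T}(\hat\xi+Y)\|_{4/3}\le L^{-1}+\|\hat\xi+Y\|_2\,\PP(\mathcal G^c)^{1/4}+\|Y\|_2\,\PP(S)^{1/4}\le C/L .
\]
The standard Gaussian vector $\gamma=(B_{2T}-B_T)/\sqrt T$ is independent of $\one_{\mathcal H_T}\hat\xi$. Since $\mathcal H_T$ depends only on $X_0$, It\^o's isometry gives
\[
\E\Big[\one_{\mathcal H_T}\int_T^{2T}\dive b(t,X_t)\,dt\Big]=\E\big[\one_{\mathcal H_T}Y\cdot\gamma\big]=\E\big[\one_{\mathcal H_T}(\hat\xi+Y)\cdot\gamma\big]=O(1/L).
\]
We conclude by summing over the $O(L)$ values of $T$.
\end{proof}

\section{Energy expansion}\label{sec:exp}

All the results of the Introduction come from one estimate. Its remainder counts the scales at which diffusion and congestion are comparable. For $A>0$ let
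\[
\mathcal N_\nu(\mu)=\int_0^1\mu\big(\{L^{-A}\nu\le\phi_\mu(\cdot,r)\le L^A\nu\}\big)\,\frac{dr}r .
\]
By \eqref{e:frost}, if $\mu$ satisfies \ref{h:init}, then $\ent_\nu(\mu)+\mathcal N_\nu(\mu)\le CL$ once $\nu$ is small in terms of $A$.

\begin{theorem}\label{th:general}
Suppose \ref{h:cost} and \ref{h:init} hold. There is a constant $A$ such that, for small $\nu$,
\begin{equation}\label{e:general}
\Big|m_\nu-m_0+\frac12\int_0^\nu\ent_\sigma(\rho_0)\,d\sigma\Big|\le C\int_0^\nu\big(1+\mathcal N_\sigma(\rho_0)\big)\,d\sigma .
\end{equation}
\end{theorem}

\subsection{Proof of the general estimate}
We keep the notation of Sections \ref{sec:eul} and \ref{sec:lag}, and first compute the derivative \eqref{e:deriv}.

\begin{proposition}\label{p:main}
There is a constant $A$ such that, for small $\nu$ and $n\ge\nu^{-3N}$,
\[
\Big|\int_0^1a(t)\,dt-\ent_\nu(\mu)\Big|\le C\big(1+\mathcal N_\nu(\mu)\big).
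\]
\end{proposition}
\begin{proof}
Write $\mathcal N=1+\mathcal N_\nu(\mu)$ and $\Theta(z)=\log(1+e^z)$. Then $0\le\Theta''\le\Theta'\le1$ and $|\Theta'(z)-\one_{\{z>0\}}|\le e^{-|z|}$. By \eqref{e:T2}, $|Z_t-z_t|\le C\log L$ on $\mathcal G$. By \eqref{e:mono}, $z_t$ varies by at most $C$ on a dyadic interval. So there is a constant $A_2$ such that, on $\mathcal G$,
\begin{equation}\label{e:chi}
\chi_t=\one_{\{Z_t<0\}}\qquad\text{whenever }|Z_t|>A_2\log L .
\end{equation}
Let $\eps=\eps_0/4$ and $W(z)=(1+L^{-\eps A_2}\cosh\eps z)^{-1}$. This weight is admissible in Proposition \ref{p:weighted}. It satisfies $W\ge\frac12e^{-|z|}$ everywhere, $W\ge\frac12$ for $|z|\le A_2\log L$, and $W\le2/L$ for $|z|\ge A_3\log L$, where $A_3=A_2+1/\eps$.

\emph{Step 1: the transition region.} For $r=\sqrt{\nu t}$ set
\[
y_t=\log\frac{tM(X_0,r)^\theta}\nu=2\log\frac{\phi_\mu(X_0,r)}\nu,\qquad y_t^*=\log\frac{tM^*(X_0,r)^\theta}\nu .
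\]
If $y_t^*\le0$, then $R_t=r$ and $z_t=y_t^*$. If $y_t^*>0$, then $R_t=t\lambda_t^{\theta/2}>r$ and $e^{z_t}=(R_t/r)^2$. In this case $\lambda_t\le M^*(X_0,r)\le(R_t/r)^d\lambda_t$, which means
\[
0<z_t\le y_t^*\le(1+d\theta/2)\,z_t .
\]
Next, we apply Lemma \ref{l:cover} to each of the $O(L)$ dyadic ranges of $M^*(\cdot,r)$. It gives $\mu(\{M^*(\cdot,r)>L^2M(\cdot,r)\})\le C/L$. Hence there is a set $\mathcal B$ of pairs $(t,\omega)$, with $\av{\mathcal B}\le C$, outside of which $|y_t-y_t^*|+|Z_t-z_t|\le C\log L$.

We can thus choose $A$ so that the following holds outside $\mathcal B$: if $|y_t|>2A\log L$, then $Z_t$ has the sign of $y_t$ and $|Z_t|\ge A_3\log L$. Since $\av{|y_t|\le2A\log L}\le2\mathcal N$, we obtain
\begin{equation}\label{e:S1}
\av{W(Z)}+\av{|\Theta'(Z)-\one_{\{y>0\}}|}\le C\mathcal N .
\end{equation}
By Proposition \ref{p:weighted},
\begin{equation}\label{e:S1b}
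\av{W(Z)(1+\Gamma^2)}\le C\mathcal N .
\end{equation}

\emph{Step 2: the time spent in the congested regime.} We have
\[
\av{y>0}=2\int_{\sqrt{\nu t_0}}^{\sqrt{\nu t_1}}\mu(\{\phi_\mu(\cdot,r)>\nu\})\,\frac{dr}r .
\]
By \eqref{e:frost} and the choice of $N$, $\phi_\mu(\cdot,r)\le\nu$ for $r\le\sqrt{\nu t_0}$. So the range $r\le\nu$ contributes exactly $\theta\ent_\nu(\mu)$, by \eqref{e:entr}. For $r\ge\nu$, Lemma \ref{l:cover} shows that the measure under the integral is $1-O((\nu/r)^{2/\theta})$. With \eqref{e:S1}, this gives
\begin{equation}\label{e:S2}
\av{\Theta'(Z)}=\theta\ent_\nu(\mu)+L+O(\mathcal N).
\end{equation}

\emph{Step 3: the entropy identity.} By \eqref{e:nelson},
\begin{equation}\label{e:S3}
t\frac d{dt}\int\rho\,\Theta(Z)=t\int\rho\,\mathcal D^-\Theta(Z)=\int\rho\Big[\Theta'(Z)(1-\theta\,t\dive b)-\frac\theta2(\Theta'+\theta\Theta'')(Z)\,\nu t|\nabla l|^2\Big].
\end{equation}
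We integrate in $dt/t$ over $[t_0,t_1]$. At time $t_0$, \eqref{e:fn} and Lemma \ref{l:times} give $0\le\int\rho\,\Theta(Z)\le Ct_0\Phi(t_0)/\nu\le C$. At time $t_1$ they give $\int\rho\,\Theta(Z)\le L+\int\rho\log(1+\rho^\theta)\le L+C$. At the same time $\int\rho\,\Theta(Z)\ge\int\rho Z\ge L-C$, because $\ent\ge0$ on the torus.

Consider the last term in \eqref{e:S3}. Where $Z\le0$, we have $\Theta'(Z)\nu t|\nabla l|^2\le e^Z\Gamma\le2W(Z)\Gamma$. Where $Z>0$,
\[
\nu t|\nabla l|^2\le\frac{\nu\,\Gamma^2}{t\,c(\rho)^2}=\Big(e^{-Z}+\frac\nu{tn}\Big)\Gamma^2\le\Big(2W(Z)+\frac1L\Big)\Gamma^2 .
\]
By \eqref{e:S1b} and $\av{\Gamma^2}\le CL$, this term contributes $O(\mathcal N)$. Using \eqref{e:S2}, we conclude that
\begin{equation}\label{e:S3b}
\av{\Theta'(Z)\,t\dive b}=\frac1\theta\big(\av{\Theta'(Z)}-L\big)+O(\mathcal N)=\ent_\nu(\mu)+O(\mathcal N).
\end{equation}

\emph{Step 4: the remaining part.} By \eqref{e:chi}, $|1-\Theta'(Z_t)-\chi_t|\le2W(Z_t)$ on $\mathcal G$. Also $\av{\one_{\mathcal G^c}\Gamma}\le C$ by the Cauchy--Schwarz inequality. Proposition \ref{p:diff} and \eqref{e:S1b} therefore give
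\[
\big|\av{(1-\Theta'(Z))\,t\dive b}\big|\le C+C\av{W(Z)\Gamma}\le C\mathcal N .
\]
We add this to \eqref{e:S3b}, and recall from Lemma \ref{l:times} that $\int_0^1a\,dt=\av{t\dive b}+O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:general}]
Let $0<\nu'<\nu$. For $n\ge(\nu')^{-3N}$, Lemma \ref{l:deriv} and Proposition \ref{p:main} give
\[
\Big|m^n_\nu-m^n_{\nu'}+\frac12\int_{\nu'}^\nu\ent_\sigma(\rho_0^n)\,d\sigma\Big|\le C\int_{\nu'}^\nu\big(1+\mathcal N_\sigma(\rho_0^n)\big)\,d\sigma .
\]
Realize $\rho_0^n$ as the law of $x_n=x+\xi/\sqrt n$, where $x\sim\rho_0$ and $\xi$ is an independent standard Gaussian. For all but countably many $r$ we have $\rho_0(\partial B_r(x))=0$ almost surely, and then $\phi_{\rho_0^n}(x_n,r)\to\phi_{\rho_0}(x,r)$. By \eqref{e:frost}, only radii in a fixed compact subset of $(0,1]$ contribute to the two integrals.

The indicator of $\{\phi_{\rho_0^n}(x_n,r)>\sigma\}$ converges for a.e.\ $\sigma$, so the integral on the left converges by dominated convergence. The condition defining $\mathcal N_\sigma$ is closed, so by Fatou's lemma the $\limsup$ of the integral on the right is at most its value for $\rho_0$. We let $n\to\infty$ and then $\nu'\to0$, using Lemma \ref{l:stab}.
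\end{proof}

\subsection{Proof of the main results}

\begin{proof}[Proof of Theorem \ref{th:dim}]
For $\rho_0$-a.e.\ $x$ we have $\phi_{\rho_0}(x,r)=r^{\delta(x)+o(1)}$ as $r\to0$, where $\delta(x)=1-\theta(d-s(x))/2\in[\delta,1]$. Setting $r=\nu^\gamma$ in \eqref{e:entr}, we get
\[
\frac{\ent_\nu(\rho_0)}L=\frac2\theta\int\!\!\int_1^\infty\one_{\{\phi_{\rho_0}(x,\nu^\gamma)>\nu\}}\,d\gamma\,d\rho_0(x).
\]
For small $\nu$ the integrand vanishes when $\gamma>2/\delta$, by \eqref{e:frost}. It converges to $\one_{\{\gamma<1/\delta(x)\}}$ whenever $\gamma\ne1/\delta(x)$. Hence
\[
\frac{\ent_\nu(\rho_0)}L\longrightarrow\frac2\theta\int\Big(\frac1{\delta(x)}-1\Big)d\rho_0=2\int\frac{d-s(x)}{2-\theta(d-s(x))}\,d\rho_0 .
\]
The same change of variable shows that $\mathcal N_\nu(\rho_0)/L\to0$. Inserting these two limits in \eqref{e:general} gives \eqref{e:dim}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:unif}]
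All probability measures satisfy \ref{h:init} with $s_0=0$ and a common constant, and $\delta=1-d\theta/2$. The function $r\mapsto r^{-\delta}\phi_{\rho_0}(x,r)$ is a constant multiple of $\rho_0(B_r(x))^{\theta/2}$, so it is nondecreasing. Therefore, for $0<\kappa<\kappa'$, the set $\{r:\kappa\le\phi_{\rho_0}(x,r)\le\kappa'\}$ has logarithmic measure at most $\delta^{-1}\log(\kappa'/\kappa)$. It follows that
\[
\mathcal N_\sigma(\rho_0)\le C\log\log\frac1\sigma,\qquad|\ent_\sigma(\rho_0)-\ent_\nu(\rho_0)|\le C\log\frac\nu\sigma\qquad\text{for }\sigma\le\nu,
\]
and \eqref{e:general} gives \eqref{e:unif}. Finally, $\ent_\nu$ is nonnegative and is maximal at Dirac masses. There it equals $\frac2\theta(\frac1\delta-1)L+O(1)=\frac{2d}{2-d\theta}L+O(1)$. This proves \eqref{e:sup}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dens}]
By Theorem \ref{th:general}, $m_0-m_\nu\le C\nu L$. Convolve the density and the momentum of the minimizer for $\nu=0$ with $\tau_{\nu t}$, and call $(\tilde\rho,\tilde b)$ the resulting solution of \eqref{e:fp}. Let $\mathcal E=\iint(U(\bar\rho)-U(\tilde\rho))\ge0$. By Jensen's inequality and \ref{h:cost},
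\[
m_\nu\le\mathcal J(\tilde\rho,\tilde b)\le m_0-\mathcal E+C\nu .
\]
So both $\mathcal E$ and $\mathcal J(\tilde\rho,\tilde b)-m_\nu$ are at most $C\nu L$. Since $U''(\rho)\ge C^{-1}\rho^{q-2}$,
\begin{equation}\label{e:breg}
U(\alpha)-U(\alpha')-f(\alpha')(\alpha-\alpha')\ge C^{-1}\big|\alpha^{q/2}-(\alpha')^{q/2}\big|^2\qquad\text{for }\alpha,\alpha'\ge0 .
\end{equation}
By convexity of $\mathcal J$, the midpoint of $\rho^\nu$ and $\tilde\rho$, used as a competitor, then yields $\iint|(\rho^\nu)^{q/2}-\tilde\rho^{q/2}|^2\le C\nu L$.

Let $v=\bar\rho_t^{\,q/2}$, $\tilde v=\tilde\rho_t^{\,q/2}$ and $\tau=\tau_{\nu t}$. We apply \eqref{e:breg} with $\alpha=\bar\rho_t(x-y)$ and $\alpha'=\tilde\rho_t(x)$, and integrate against $\tau(y)\,dy\,dx$. This gives
\[
C\int\big(U(\bar\rho_t)-U(\tilde\rho_t)\big)\,dx\ge\|v\|_2^2-\|\tau*v\|_2^2+\|\tau*v-\tilde v\|_2^2\ge\tfrac12\|v-\tilde v\|_2^2 .
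\]
In the last step we used $\|v\|_2^2-\|\tau*v\|_2^2\ge\|v-\tau*v\|_2^2$, which holds because the Fourier multiplier of $\tau$ lies in $[0,1]$. We integrate in time and conclude by the triangle inequality.
\end{proof}

\begin{remark}
The remainder in \eqref{e:unif} is larger than $\nu$, and we do not know whether the factor $\log\log(1/\nu)$ is needed. In particular our results do not decide whether, for singular $\rho_0$, the noise still selects the minimizers of least terminal entropy, as it does in \cite{CN}. We also do not treat the whole space $\R^d$, nor the critical dimension $s=d-2/\theta$.
\end{remark}

We end with some examples in the case $d=1$, $q=2$, where the right-hand side of \eqref{e:dim} is $\int\frac{1-s}{1+s}\,d\rho_0$. It equals $1$ for every purely atomic measure and $0$ for every absolutely continuous one. For the average of a Dirac mass and of the Lebesgue measure it equals $1/2$. For the natural measure on a self-similar Cantor set of dimension $1/2$ it equals $1/3$. These last two measures have the same entropy dimension, namely $1/2$, but the game tells them apart.

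Finally, take integers $k_j$ with $k_{j+1}/k_j\to\infty$. Let $\rho_0$ be the law of a random point whose $k$-th binary digit is $0$ when $k_{2j}\le k<k_{2j+1}$ for some $j$, the other digits being independent and fair. Let $\nu\to0$ along a sequence with $k_j\ll L\ll k_{j+1}$. On the support of $\rho_0$, and for radii $\nu^4\le r\le\nu$, we then have $\rho_0(B_r(x))=r^{o(1)}$ if $j$ is even and $\rho_0(B_r(x))=r^{1+o(1)}$ if $j$ is odd. By Theorem \ref{th:unif},
\[
\liminf_{\nu\to0}\frac{m_0-m_\nu}{\nu\log(1/\nu)}=0,\qquad\limsup_{\nu\to0}\frac{m_0-m_\nu}{\nu\log(1/\nu)}=1 .
\]
So the existence of the local dimension cannot simply be dropped from Theorem \ref{th:dim}.

\end{document}
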